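# The Price of Collusion in Privacy-Preserving Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a finite Markov network on a public graph can be sampled in $r$ rounds of local message passing. We show that, given two-message oblivious transfer and local computation that may be exponential in $t$, it can be sampled privately against $t$ colluding semi-honest vertices in $O(r+\sqrt{rt})$ rounds. Without trusted setup, this is optimal in the worst case, whatever the cryptographic assumptions. Even a network on which Gibbs sampling mixes in $O(\log t)$ sweeps from every feasible state can require $\Omega(\sqrt t)$ rounds.

## 1 Introduction

In this paper we determine how much locality a distributed sampler must give up in order to withstand *coalitions*. Imagine that the members of a contact network jointly draw a scenario for the spread of an infection, conditioned on their private test results, with each member learning only his or her own status. Kearns, Tan, and Wortman [9] showed how to run Gibbs sampling for this purpose, with messages that travel at most two hops, so that no single member learns anything more. What happens when $t$ members compare notes?

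The closing remarks of [9] assert that its protocol **PrivateGibbs** withstands arbitrary coalitions. There is an immediate difficulty, since a vertex and its distinguished neighbor can together read every intermediate value of that vertex. One might hope to repair this with larger committees or stronger cryptography. We show that every repair must give up locality, and we find out how much.

Throughout, parties are semi-honest, the graph is public, messages may be long, and there is no trusted setup. Our protocols assume two-message oblivious transfer. For a finite task that takes $r$ rounds without privacy, the worst-case number of rounds with privacy against $t$ vertices is as follows.

| Task | Rounds |
|---|---|
| Deterministic, such as belief propagation | $\Theta(r)$ |
| **Sampling a Markov network** | $\Theta(r+\sqrt{rt})$ |
| General sampling, such as Gibbs sampling stopped early | $\Theta(r+t)$ |

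The middle row is our main result. The first row and the upper bound in the last are routine. In particular, a locally samplable Markov network on $n$ vertices can be sampled against *all* coalitions in $O(\sqrt{rn})$ rounds, whatever its diameter.

The square root persists in well-behaved models. We prove an $\Omega(\sqrt t)$ bound for a network on which Gibbs sampling mixes in $O(\log t)$ sweeps from every feasible state. We also prove an $\Omega(\sqrt{t/\log t})$ bound for a network that can be sampled in $O(\log t)$ rounds and whose interactions lie between two positive constants. In these examples the coalition recovers private evidence on which its own sampled values do not depend at all. Our protocol may use local computation exponential in $t$. We show that if unique signatures exist, it cannot in general be replaced by one polynomial in the bit length of the variables.

Among later work, Parter and Yogev [12] give a general compiler that is information-theoretically private against one vertex, with overhead proportional to the diameter. Dufoulon et al. [3] compute a maximal independent set privately in polylogarithmically many rounds, hiding the topology but assuming no collusion. They also survey the extensions of [12]. We know of no earlier determination of how locality must depend on $t$.¹

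Several of our ingredients come from elsewhere. The separator argument is a discrete form of Papasoglu's method for bounding Urysohn width [11], and is related to the decompositions of Linial and Saks [10]. Preparing part of a Gibbs state and filling the holes by the Markov property appears in [2]. Our attack is a relative of the residual-function attack of Halevi, Lindell, and Pinkas [8], and our examples are variants of Wegner's gauge model [14]. Closest in spirit to our lower bounds, Sang et al. [13] show that the planar gauge ensemble can be prepared by a shallow circuit but not by a locally reversible one. Their work concerns phases of matter rather than privacy.

## 2 Background and Tools

### 2.1 Tasks, Protocols, and Privacy

Let $G=(V,E)$ be a finite connected graph, and let $B(v,d)$ be its ball of radius $d$ around $v$. Each vertex has a private input $x_v$ from a finite set, and all combinations of inputs are allowed. A *task* assigns to each $x$ a distribution $\mu_x$ on outputs $y=(y_v)_{v\in V}$ from finite alphabets. It is a *Markov task* if

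$$\mu_x(y)\propto\prod_C\psi_C(y_C;x_C),\tag{1}$$

where $C$ ranges over cliques, the potentials are non-negative rationals, and the normalizer is always positive. This covers both private potentials and private evidence.

In a *protocol*, vertices use independent private coins and exchange messages with their neighbors in synchronous rounds. After $R$ rounds, the output of $v$ is a function of the inputs and coins in $B(v,R)$. Our lower bounds use the number of rounds only through this fact. A protocol has *error* $\varepsilon$ if, for every $x$, its output is within total variation distance $\varepsilon$ of $\mu_x$. A *sampler* is a protocol with finitely many coin flips and no privacy requirement.

**Definition 1** *A protocol is $t$-private if for every coalition $A\subseteq V$ with $|A|\le t$ there is a polynomial-time simulator such that, for every $x$, the pairs $(\mathrm{view}_A,y)$ and $(\mathrm{Sim}(x_A,y_A),y)$ are computationally indistinguishable. Here $y$ is the protocol's output, and $\mathrm{view}_A$ consists of the coalition's inputs, coins, and received messages.*

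Except in the final extension of Section 5, the task is fixed and running times are polynomial in a security parameter $\kappa$. The constants in our round bounds are absolute.

### 2.2 Secure Computation in a Ball

We use the following result of Garg and Srinivasan [6] and of Benhamouda and Lin [1]. If two-message semi-honest oblivious transfer exists, then every polynomial-size functionality has a two-round broadcast protocol that is private against any proper subset of semi-honest parties. Randomized functionalities and individual outputs are handled by the standard reductions [7].

A broadcast within a ball of radius $d$ takes at most $2d$ rounds of flooding. The vertices of the ball can therefore evaluate a functionality securely in $O(d)$ rounds. We refer to this as a *call*.

A coalition may contain an entire ball. Its simulator then knows all inputs and outputs of the call, and reruns the call up to $\kappa$ times until the outputs match. Each of our calls samples a fixed finite distribution up to error $2^{-\kappa}$, so this fails with negligible probability. By the semi-honest composition theorem [7], we may thus treat calls as executed by a trusted party. Calls that do not use each other's outputs can run simultaneously.

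## 3 Sampling Privately against Coalitions

Fix $r,t\ge1$ and a Markov task with an $r$-round sampler $\Pi_0$ of error $\varepsilon$. The obvious way to hide the coins of $\Pi_0$ is to share each among $t+1$ vertices. Where the graph is thin, such a committee has radius of order $t$. Thin regions have small separators, however, and the Markov property lets us exploit them.

### 3.1 A Separator

Let $D=2\lceil\sqrt{2rt}\,\rceil$. Call a vertex $v$ and its ball $B(v,D)$ *light* if $|B(v,D)|\le t$, and *heavy* otherwise. A set $S\subseteq V$ is *admissible* if every component of $G-S$ is contained in a light ball. We call these components *pieces*. Link two vertices of $S$ if their distance in $G$ is at most $2r$, and call the components of this relation *clusters*.

**Lemma 1** *There is an admissible $S$, computable from $G$ in polynomial time, such that the cluster of every light $v\in S$ is contained in $B(v,D/2)$.*

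*Proof.* Start with $S=V$, which is admissible. Suppose that a light $v\in S$ violates the conclusion, and take a simple linked path $v=v_0,v_1,\dots$ in $S$ that leaves $B(v,D/2)$. Since $v_i\in B(v,2ri)$, the ball $B(v,D/2)$ contains more than $D/(4r)$ vertices of $S$.

The spheres around $v$ of radii $D/2+1,\dots,D$ are disjoint subsets of a light ball. One of them, of radius $j$, therefore has at most $2t/D\le D/(4r)$ vertices. Remove $B(v,j-1)$ from $S$ and add this sphere. This decreases $|S|$.

Each new piece either lies in $B(v,j-1)\subseteq B(v,D)$, or avoids $B(v,j)$ and lies in an old piece. Thus $S$ remains admissible, and the process ends within $|V|$ steps. ∎

### 3.2 The Protocol

Fix such an $S$. In the first phase we compute the outputs of $\Pi_0$ on $S$ only. Distinct clusters are more than $2r$ apart, so their outputs depend on disjoint sets of coins, and we may treat them separately.

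- If a cluster contains a light vertex $v$, we make one call in $B(v,D/2+r)$. It draws the necessary coins internally, simulates $\Pi_0$, and gives each member of the cluster its output.
- Otherwise every member of the cluster is heavy. For each $u$ within distance $r$ of the cluster, the ball $B(u,D+r)$ then has more than $t$ vertices. Each of these draws a uniform string, and the coins $\rho_u$ of $u$ are defined as the XOR of these shares. For each member $v$ of the cluster, a call in $B(v,D+2r)$ computes $y_v$ from the shares and inputs and gives it to $v$.

The resulting $y_S$ has exactly the distribution it has under $\Pi_0$.

In the second phase we fill in the pieces. For a piece $P$ contained in a light ball $B(v,D)$, a call in $B(v,D+1)$ receives the inputs on $P$ and its boundary, together with the boundary values from the first phase. It samples $y_P$ with probability proportional to

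$$\prod_{C:\,C\cap P\ne\emptyset}\psi_C(y_C;x_C),$$

and gives each vertex of $P$ its value. If all the weights vanish, it uses a default value.

No clique meets two pieces. By Equation (1), the second phase therefore samples from $\mu_x$ conditioned on $y_S$. Since $y_S$ is within $\varepsilon$ of its correct marginal, the output is within $\varepsilon$ of $\mu_x$, up to negligible rounding error. The two phases take $O(D+r)$ rounds.

For privacy, let $|A|\le t$. With trusted calls, the view of $A$ consists of $x_A$, $y_A$, and its own shares. Every shared string $\rho_u$ has a share outside $A$. The shares of $A$ are therefore jointly uniform and independent of all the $\rho_u$ and of the calls' internal coins, and hence of $y$. The simulator simply draws them afresh.

We call this protocol **SeparateAndFill**, and have proved the following.

**Theorem 1** *Assume two-message semi-honest oblivious transfer. If a Markov task has an $r$-round sampler with error $\varepsilon$, then* **SeparateAndFill** *is a $t$-private protocol for it with error $\varepsilon+\mathrm{negl}(\kappa)$ and $O(r+\sqrt{rt})$ rounds.*

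Pieces have at most $t$ vertices, and sampling one by enumeration takes time exponential in $t$. Two simpler protocols give the other upper bounds in the table.

**Belief Propagation:** If $\Pi_0$ is deterministic, one call in each $B(v,r)$ computes $y_v$. This takes $O(r)$ rounds and is private against all coalitions.

**General Sampling:** If $|V|\le t$, one call simulates all of $\Pi_0$. Otherwise every ball of radius $t$ has more than $t$ vertices, and we run the first phase with $D=t$ and $S=V$. This takes $O(r+t)$ rounds and does not use the Markov property.

## 4 Lower Bounds for Markov Networks

### 4.1 Replaying an Execution

From now on bits are added modulo 2. Suppose that all inputs are bits held within two disjoint vertex sets $H_1,H_2$, and let $A=V\setminus(H_1\cup H_2)$. Let $x^{\alpha\beta}$ set every input in $H_1$ to $\alpha$ and every input in $H_2$ to $\beta$, and write $\mu_{\alpha\beta}$ for the corresponding distribution.

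**Lemma 2** *Suppose that:*

*(a) $\mu_{00}$ and $\mu_{11}$ have the same marginal on $A$.*

*(b) There are sets $U_1,U_2\subseteq A$ and functions $\phi_i$ of $y_{U_i}$ such that $\phi_1+\phi_2=\alpha+\beta$ with probability at least $0.99$ under each $\mu_{\alpha\beta}$.*

*(c) Both $\mathrm{dist}(U_1,H_2)$ and $\mathrm{dist}(U_2,H_1)$ are at least $L$.*

*Then every $|A|$-private protocol with error at most $1/8$ takes at least $L$ rounds.*

*Proof.* Run a protocol with $R<L$ rounds on $x^{\alpha\alpha}$, obtaining $y$. Afterwards the coalition draws fresh coins for $H_1$. Let $y'$ be the output of the execution that uses these coins and input $0$ on $H_1$, and the original coins and inputs elsewhere. This is a correctly distributed execution on $x^{0\alpha}$.

By (c), $y'_{U_2}=y_{U_2}$. Also by (c), $y'_{U_1}$ does not depend on $H_2$, so the coalition can compute it in polynomial time. Except with probability $2(1/8+0.01)=0.27$, both executions satisfy the identity in (b). Adding the two identities gives

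$$\phi_1(y)+\phi_1(y')=\alpha .$$

The coalition's view thus distinguishes $x^{00}$ from $x^{11}$ with advantage at least $0.46$. By (a), the two distributions of $y_A$ are within $1/4$ of each other, and so are the two simulated views. This contradicts privacy. ∎

Attaching a path of constant variables to $H_2$, and including it in $H_2$, preserves (a)–(c). The coalitions below can therefore be made an arbitrarily small fraction of the network.

Our three examples share a geometry. Each uses a complex $\Lambda$ of *points*, *edges*, and unit square *faces* in $\mathbb Z^3$, with coordinates $(p_1,p_2,p_3)$. We reserve the word *vertex* for parties. For bits $s$ on points and bits $w$ on edges, define

$$\delta s(ab)=s_a+s_b,\qquad \delta w(f)=\sum_{e\in f}w_e .$$

Each $\Lambda$ will be simply connected, so $\delta w=0$ exactly when $w=\delta s$ for some $s$.

Locate edges and faces at their centers. Let $K$ be the set of edges with $p_1=1/2$, divided into $K_1$ (where $p_2\ge0$) and $K_2$ (where $p_2<0$). Regard $x^{\alpha\beta}$ as the function on edges equal to $\alpha$ on $K_1$, $\beta$ on $K_2$, and $0$ elsewhere. Then

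$$\delta x^{\alpha\beta}(f)=\begin{cases}\alpha+\beta&\text{if $f$ has }(p_1,p_2)=(\tfrac12,-\tfrac12),\\0&\text{otherwise.}\end{cases}\tag{2}$$

Let $\Gamma$ be the boundary cycle of $[-m,m]^2\times\{0\}$, divided in the same way into $\Gamma_1$ and $\Gamma_2$. It contains one edge $e_1\in K_1$ and one edge $e_2\in K_2$. Each $\Gamma_i$ is at Euclidean distance at least $m-1/2$ from the opposite half of the plane $p_1=1/2$.

### 4.2 A Matching Bound

Let $r\ge4$, $\ell=\lfloor r/4\rfloor$, and $\Lambda=[-m,m]^2\times\{0\}$. We encode the uniform distribution on $\{w:\delta w=0\}$ as a pairwise Markov network.

Each edge $e$ has a vertex $v_e$ holding $w_e$. Each face $f$ has a vertex $v_f$ holding the four bits of its edges, constrained to have sum zero. Whenever $e\in f$, a path of length $\ell$ joins $v_e$ to $v_f$ and carries copies of $w_e$. Finally, $v_{e_i}$ has an input bit $x_i$ and holds the pair $(w_{e_i},w_{e_i}+x_i)$, whose second coordinate is copied to a pendant vertex. There are no other inputs. The graph is planar, has degree at most 4, and has at most $18m^2\ell$ vertices.

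To sample without privacy, draw $s$ uniformly and set $w=\delta s$. The vertices whose values depend on $s_a$ form a cycle of length $8\ell$ if $a$ is interior. Otherwise they form a path of length at most $4\ell$ with at most one pendant. In either case some vertex is within distance $4\ell$ of all of them, and it draws $s_a$. This is an exact $r$-round sampler.

Draw the paths as straight segments with equally spaced vertices. Let $H_1$ and $H_2$ consist of the non-pendant vertices in the plane $p_1=1/2$ with $p_2\ge0$ and $p_2<0$, respectively. These include every vertex that holds a copy of $w_e$ with $e\in K$.

Flipping $w$ on all of $K$ preserves $\delta w=0$. Doing so while flipping both inputs changes no value in $A$, which proves (a). For (b), let $\phi_i$ be the sum of $w_e$ over $\Gamma_i$, with the pendant's bit in place of $w_{e_i}$, and use $\sum_{e\in\Gamma}w_e=0$. Each step along a path has Euclidean length $1/(2\ell)$, so (c) holds with $L=m\ell$.

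If $t\ge18\ell$, take $m=\lfloor\sqrt{t/(18\ell)}\rfloor$, which gives $L=\Omega(r+\sqrt{rt})$. If $t<18\ell$, then $r+\sqrt{rt}=O(r)$, and a path that copies an input bit over distance $r$ already needs $r$ rounds.

**Theorem 2** *For all $r\ge4$ and $t\ge1$ there is a pairwise Markov task on a planar graph of degree at most 4 that has an exact $r$-round sampler, but for which every $t$-private protocol with error at most $1/8$ takes $\Omega(r+\sqrt{rt})$ rounds.*

### 4.3 Rapid Mixing Does Not Help

In the preceding network single-site Gibbs updates cannot move. We now loosen the constraints enough for Gibbs sampling to converge quickly.

Let $\Lambda$ be the surface of the cube $[-m,m]^3$. Two points are *close* if they are corners of a common face. Each point lies on at most 4 edges and is close to at most 8 other points.

The network has an evidence bit $x_e$ for each $e\in K$, a bit $z_e$ for each edge, and a bit $c_a$ for each point. Put $x_e=0$ off $K$, and write $w=z+x$. Call $a$ *loose* if $c_a=1$ and *tight* otherwise. A state is *feasible* if:

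1. no two loose points are close;
2. $\delta w(f)=0$ for every face with no loose corner;
3. $\sum_{f\ni a}\delta w(f)=0$ for every loose point $a$.

A feasible state with $j$ loose points has weight $99^{-j}$, and other states have weight zero. The state $z=x$, $c=0$ is always feasible. Joining variables that occur in a common constraint gives a binary Markov network of bounded degree with $O(m^2)$ vertices, in which adjacent vertices are at bounded Euclidean distance.

A *visit* to $a$ applies Gibbs updates to $z_e$ for the edges at $a$, and then to $c_a$. A *sweep* visits every point once, grouped by the residues of their coordinates modulo a large constant. Visits within a group do not interact, so a sweep takes $O(1)$ rounds.

**The dynamics.** Every feasible state can be written as

$$w_e=\xi_{a,e}+\xi_{b,e}\qquad(e=ab),$$

where the bits $\xi_{a,\cdot}$ are all equal at each tight point $a$. Indeed, by condition 3 we can flip edges at each loose point so that $\delta w$ vanishes on the faces around it. By condition 1 these repairs affect disjoint sets of faces. The result is some $\delta s$, and we obtain $\xi$ from $s$ by absorbing the flips at the loose points.

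In a feasible state each face occurs in exactly one of the parity constraints 2 and 3. The two faces of an edge occur in the same constraint exactly when the edge has a loose endpoint. An edge update is therefore uniform if the edge has a loose endpoint, and does nothing otherwise. A tight point may become loose exactly when no close point is loose. A loose point $a$ may become tight exactly when the bits $\xi_{a,\cdot}$ are all equal.

We can thus implement a visit to $a$ using uniform bits $(\zeta_e)_{e\ni a}$ and a bit $J$ with $\Pr[J=1]=1/100$. For each edge $e$ at $a$ with a loose endpoint $b$ (possibly $b=a$), set $\xi_{b,e}=\zeta_e$. Then set $c_a=J$ if both values of $c_a$ are feasible. The new $c$ depends only on the old $c$, $\zeta$, and $J$.

**Mixing.** Run two copies from arbitrary feasible states with the same randomness, and let $q_a$ be the probability that they disagree on $c_a$. A visit to $a$ removes a disagreement if the $\zeta_e$ are all equal and $J=0$. It can create one only if $J=1$ and the copies disagree at a close point. Hence after the visit $q_a$ is at most

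$$\Big(1-\frac{0.99}{8}\Big)q_a+\frac1{100}\sum_{b\text{ close to }a}q_b\;\le\;0.96\max_b q_b .$$

Each sweep therefore multiplies $\max_aq_a$ by at most $0.96$. After $O(\log(m/\varepsilon))$ sweeps the copies of $c$ agree with probability at least $1-\varepsilon/2$, and they then agree forever.

From then on, a visit to a loose point $a$ makes $\xi_{a,\cdot}$ agree permanently. In any three consecutive sweeps this happens with at least a fixed positive probability, whatever the past. It suffices that $a$ and all points close to it draw equal $\zeta$'s and $J=0$ in the first sweep, and that among them only $a$ draws $J=1$ in the second. Then $a$ is loose when visited in the third.

A further $O(\log(m/\varepsilon))$ sweeps thus make the copies identical, except with probability $\varepsilon/2$. Starting one copy from $\mu_x$ bounds the mixing time.

**The attack.** Let $H_i$ be the evidence vertices of $K_i$. The weight of $(z,c)$ depends on $x$ only through $\delta x$, so Equation (2) gives (a).

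Let $F$ consist of the faces having a loose corner with $p_3>0$, together with the faces having no loose corner and center with $p_3>0$. Summing constraints 2 and 3 gives $\sum_{f\in F}\delta w(f)=0$. There are two exceptional faces in Equation (2), and only the one on top of the cube belongs to $F$. Therefore

$$\sum_{e\in\partial F}z_e=\sum_{f\in F}\delta z(f)=\alpha+\beta,$$

where $\partial F$ is the set of edges in exactly one face of $F$.

These edges lie in the band $0\le p_3\le1$, and membership in $\partial F$ is determined by nearby values of $c$. Splitting the sum according to whether $p_2\ge0$ gives (b), with $U_i$ within bounded distance of $\Gamma_i$. Thus (c) holds with $L=\Omega(m)$. We take $m=\Theta(\sqrt t)$ so that there are at most $t$ vertices.

**Theorem 3** *For all large $t$ there is a binary, bounded-degree Markov task on which Gibbs sampling with a fixed schedule reaches error $\varepsilon$ in $O(\log(t/\varepsilon))$ rounds, for all evidence and from every feasible state, while every $t$-private protocol with error at most $1/8$ takes $\Omega(\sqrt t)$ rounds.*

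Under **PrivateGibbs** with this schedule, each output depends only on the inputs and coins within distance $O(\log t)$. The collusion claim of [9] therefore fails for that protocol and for every protocol of comparable locality. Theorem 1 shows that the bound here is optimal up to a factor $O(\sqrt{\log t})$.

### 4.4 Bounded Potentials Do Not Help

We next remove the hard constraints. Let $\Lambda$ be the solid slab $[-m,m]^2\times[0,h]$, where $h=\lceil6\log_2m\rceil$ and $m$ is large. Let $N=O(m^2h)$ be its number of faces, and put $k=h-3$. With evidence bits on $K$ and $w=z+x$ as before, take

$$\mu_x(z)\propto\prod_f\lambda^{\delta w(f)},\qquad\lambda=10^{-4},$$

where the exponent is read as the integer 0 or 1.

The *flux* of $w$ is the set of faces with $\delta w(f)=1$. The possible fluxes are the sets containing an even number of faces of each unit cube. Given its flux, $w$ is uniform on a coset of $\{\delta s\}$.

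Call two faces adjacent if they lie in a common unit cube. Each face has at most 10 neighbors, and so lies in at most $100^j$ connected sets of size $j$. A *polymer* is a nonempty connected flux, and two polymers are *compatible* if they are disjoint and non-adjacent. The components of the flux form a compatible family of polymers, with probability proportional to $\prod_\gamma\lambda^{|\gamma|}$.

**Filling small polymers.** We claim that each polymer $\gamma$ with $|\gamma|\le k$ is the flux of some $\eta_\gamma$ supported within distance $O(h)$ of it.

Enlarge the bounding box of $\gamma$ by 1 on all sides and intersect it with $\Lambda$. The resulting box $Q$ has sides at most $k+2<h$, so it spans the slab in no direction. Let $Q'$ be the union of its facets not contained in the boundary of the slab. Then $\gamma$ is a 2-cocycle on $Q$ that vanishes on $Q'$.

The pair $(Q,Q')$ is a product of three intervals, each taken relative to one or both endpoints. By the Künneth formula, its cohomology over $\mathbb Z_2$ vanishes outside degree 3. Hence $\gamma=\delta\eta_\gamma$ on $Q$ for some $\eta_\gamma$ vanishing on $Q'$. Faces outside $Q$ meet $Q$ only in $Q'$, so extending $\eta_\gamma$ by zero proves the claim.

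**A local sampler.** We use the ancestor construction of Fernández, Ferrari, and Garcia [5]. Over the time interval $(-\infty,0]$, copies of each polymer $\gamma$ are born at Poisson rate $\lambda^{|\gamma|}$ and have independent exponential lifetimes of mean 1. A copy is *accepted* if no incompatible accepted copy is alive at its birth. This is well defined, since there are arbitrarily early times with no living copy. By detailed balance, the accepted copies alive at time 0 have the required polymer distribution.

A *chain* is a sequence of copies in which the first is alive at time 0, and each subsequent one is incompatible with its predecessor and was already alive at that predecessor's birth. The expected number of chains with shapes $\gamma_1,\dots,\gamma_j$ is $\prod_i\lambda^{|\gamma_i|}$. For every $\gamma$,

$$\sum_{\gamma'\text{ incompatible with }\gamma}|\gamma'|(2\lambda)^{|\gamma'|}\le11|\gamma|\sum_{j\ge1}j(200\lambda)^j\le\frac{|\gamma|}2 .$$

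Similarly $\sum_\gamma|\gamma|(2\lambda)^{|\gamma|}\le N/2$. By induction, the expected sum of $2^{|\gamma_1|+\dots+|\gamma_j|}$ over chains of length $j$ is at most $N2^{-j}$. Markov's inequality now shows that every chain has total size at most $k$, except with probability $N2^{-k}=O(m^{-4}\log m)$.

On this event every polymer alive at time 0 has size at most $k$. Whether it is accepted is determined by the chains starting from it, and hence by copies within distance $O(h)$. Let the births and lifetimes of each polymer of size at most $k$ be drawn by a vertex next to it. Put $\eta=\sum_\gamma\eta_\gamma$, summing over the accepted copies alive at time 0. The vertices can then compute

$$z=x+\eta+\delta s,\qquad s\text{ uniform},$$

in $O(h)$ rounds. Approximating the continuous randomness by finitely many coin flips adds arbitrarily small error.

**The attack.** Let $H_i$ again be the evidence vertices of $K_i$, so that Equation (2) gives (a). When all polymers have size at most $k$, the function $w+\eta$ has no flux and sums to zero around $\Gamma$. Thus

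$$\sum_{e\in\Gamma}(z_e+\eta_e)=\alpha+\beta .$$

The bit $\eta_e$ is determined by the flux within distance $O(h)$ of $e$. For $e\in\Gamma$, Equation (2) gives $\delta w=\delta z$ throughout that region, so $\eta_e$ can be computed from nearby values of $z$. Summing separately over $\Gamma_1$ and $\Gamma_2$ gives (b), and gives (c) with $L=\Omega(m)$. We take $m=\Theta(\sqrt{t/\log t})$.

**Theorem 4** *For all large $t$ there is a binary, bounded-degree Markov task, with all potentials other than the hard-wired evidence in $[10^{-4},1]$, that has an $O(\log t)$-round sampler with error $1/t$, while every $t$-private protocol with error at most $1/8$ takes $\Omega(\sqrt{t/\log t})$ rounds.*²

## 5 Gibbs Sampling before Convergence

The specification in [9] is the state of the Gibbs sampler after a prescribed number of iterations. That distribution need not be Markov, and reproducing it can be quadratically more expensive than Theorem 1 allows for the stationary distribution.

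Let $m=\lfloor t/4\rfloor$ and $M=160m$. Take bits $s_0,\dots,s_{2m}$ and $z_1,\dots,z_{2m}$, where $s_0=\alpha$ and $s_{2m}=\beta$ are evidence. Each triangle $(s_{i-1},z_i,s_i)$ has potential $M$ if $z_i=s_{i-1}+s_i$, and 1 otherwise. Each interior $s_i$ has potential $M^3$ at 0 and 1 at 1. Start the non-evidence variables uniformly at random. Update all the $z_i$, then the odd interior $s_i$, then the even ones. This sweep takes $O(1)$ rounds.

Each update of $z_i$ produces $s_{i-1}+s_i$ except with probability at most $1/M$. Each update of $s_i$ produces 0 except with probability at most $M^2/M^3=1/M$. The output is therefore within $4m/M=1/40$ of the distribution in which the interior $s_i$ vanish and $z$ is uniform subject to $\sum_iz_i=\alpha+\beta$.

Apply Lemma 2 to the latter task, with $H_1=\{s_0\}$, $H_2=\{s_{2m}\}$, and $\phi_1,\phi_2$ the sums of the first and second halves of $z$. Here $|A|=4m-1\le t$ and $L=m+1$. Since $1/10+1/40=1/8$, we obtain the following.

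**Theorem 5** *For every $t\ge4$ there is a binary Markov network of degree at most 4, and a Gibbs sweep taking $O(1)$ rounds from a uniform start, such that reproducing the output of this sweep $t$-privately with error at most $1/10$ takes at least $t/4$ rounds.*

We close with an extension showing that the computational cost of Theorem 1 cannot be removed in general.

**Large Alphabets and Efficient Protocols:** Suppose there is an existentially unforgeable signature scheme with exactly one valid signature for each honestly generated key and each message. On a path $v_1,\dots,v_n$ with $n>t$, let $v_i$ output an independent public key $\mathrm{pk}_i$ and, for $i<n$, the signature of $\mathrm{pk}_{i+1}$ under that key. This is a Markov task with variables of $\mathrm{poly}(\kappa)$ bits: the unary potentials give the key distribution, and the pairwise potentials verify signatures. It has an efficient one-round sampler. Nevertheless, every polynomial-time $t$-private protocol with error at most $1/10$ needs $R\ge(t-1)/2$ rounds.

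To see this, suppose that $j=2R+2\le t$. The coalition $\{v_1,\dots,v_j\}$ reruns the whole protocol with fresh coins outside $B(v_1,R)$, obtaining $y'$. Then $\mathrm{pk}'_1=\mathrm{pk}_1$, while $\mathrm{pk}'_j$ is independent of $y$. Honestly generated keys are unpredictable, so with probability at least $0.8-\mathrm{negl}(\kappa)$ all signatures in $y'$ are valid and $\mathrm{pk}'_j\ne\mathrm{pk}_j$. At the first $i$ with $\mathrm{pk}'_{i+1}\ne\mathrm{pk}_{i+1}$, the coalition holds a signature of a new message under $\mathrm{pk}_i$.

By privacy, the simulator achieves the same from an exact sample with probability at least $0.7-\mathrm{negl}(\kappa)$. A forger can guess $i$, place its challenge key there, and produce such a sample with one signing query. This contradicts unforgeability.

## Footnotes

¹ A footnote of [9] mentions an extended version discussing the difficulty of resisting coalitions, which we have not been able to consult. Lower bounds for distributed sampling without privacy, arising from long-range correlations, are given in [4]. All of our examples have fast non-private samplers.

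² The sampler in Theorem 4 is not single-site Gibbs sampling. We do not claim one example with both rapid single-site mixing and bounded potentials.
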